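# The Price of Locality in Statistically Efficient Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local causal discovery can recover the optimal adjustment set without learning the whole causal graph, as the LOAD algorithm shows. The guarantee attached to this set is asymptotic in the sample size, whereas local methods are meant for graphs with many variables. We study what it takes to reach the optimal variance in linear Gaussian models on $n$ variables. First, we construct bounded-degree graphs on which every estimator that ignores 1% of the variables needs $\Omega(n)$ samples to come within any constant factor of this variance. This holds even if it knows the graph and chooses adaptively what to ignore. With fewer samples, no estimator in LOAD's forbidden projection does noticeably better than parent adjustment. Second, we show that if all variables are read, a sample size proportional to the in-degree always suffices, so the gap is as large as it can be. Third, we give graphs of degree three on which $Q$ bounded-order tests with $N$ fresh samples each can find an efficient low-dimensional adjustment only if $QN=\Omega(n^2)$. This is tight up to a logarithmic factor.

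## 1 INTRODUCTION

Estimating a causal effect by covariate adjustment requires a choice among valid adjustment sets. The optimal adjustment set has the smallest asymptotic variance (Henckel et al., 2022; Rotnitzky and Smucler, 2020), but its definition involves every directed path from the treatment to the outcome. Local discovery methods have therefore mostly settled for the parents of the treatment (Wang et al., 2014; Gupta et al., 2023).

Schubert et al. (2026a) remove this restriction. Their algorithm, LOAD, marginalizes out the possible descendants of the treatment and finds the optimal set among the parents of the outcome in the resulting projection. It does not need the structure among the mediators. This suggests that the cost of a local method can be combined with the accuracy of a global one.

However, the projection does not preserve sparsity. In a graph of degree three, the optimal set can contain half of the variables, and then its asymptotic variance says little about a moderate sample. One might try a better estimator in the projection, a projection that keeps some mediators, or further tests that compress the optimal set. We prove a lower bound for each of these. Our contributions are:

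- We construct bounded-degree graphs on which skipping any fixed fraction of the variables forces $\Omega(n)$ samples (Thm. 4.1).
- We give a matching upper bound, which shows that $O(1)$ samples suffice on the same graphs when nothing is skipped (Thm. 4.2).
- We prove a nearly tight trade-off between the number of tests and the number of samples (Thm. 4.3).

## 2 PRELIMINARIES

Let $D$ be a directed acyclic graph (DAG) on $n$ nodes. A *model* on $D$ sets $V=\sum_{U\in Pa(V)}\gamma_{UV}U+\varepsilon_V$, with independent centered Gaussian errors of positive variance. It is *faithful* if its conditional independences are exactly the d-separations of $D$. We observe $N$ independent samples.

The treatment $X$ is an ancestor of the outcome $Y$. The total effect $\tau$ is the sum, over directed paths from $X$ to $Y$, of the products of their weights. The *causal nodes* $\mathbf C$ are the nodes on these paths other than $X$, and the *mediators* are $\mathbf C\setminus\{Y\}$. The optimal adjustment set is
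$$\mathbf O=Pa(\mathbf C)\setminus(\mathbf C\cup\{X\}).$$
It contains no descendant of $X$. The forbidden projection of Witte et al. (2020) and the variant used by LOAD both discard every mediator.

For a valid adjustment set $\mathbf Z$, least squares adjustment is unbiased and has variance
$$\frac{v(\mathbf Z)}{N-|\mathbf Z|-2},\qquad v(\mathbf Z)=\frac{\operatorname{Var}(Y\mid X,\mathbf Z)}{\operatorname{Var}(X\mid\mathbf Z)},\tag{1}$$
provided that $N>|\mathbf Z|+2$. We write $v_{\rm opt}=v(\mathbf O)$, $v_{\rm pa}=v(Pa(X))$ and $\mathrm{MSE}=\mathbb E(\hat\tau-\tau)^2$. A bar denotes an average over a prior on models.

In the graphs we construct, $X$ has a single edge, which points into an unshielded collider. The effect is therefore identifiable from the Markov equivalence class, and $Pa(X)=\emptyset$.

## 3 RELATED WORK

LOAD has been extended to use background knowledge (Ahn et al., 2026; Schubert et al., 2026b). These methods also return an adjustment set. Our estimation lower bounds give the estimator the true DAG, so they apply to the extensions too.

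Mediators are known to lower the asymptotic variance below $v_{\rm opt}$. Guo and Perković (2022) prove that recursive least squares is asymptotically efficient. Gupta et al. (2021) bound its finite-sample variance on a four-node graph, where the gain can be unbounded. Guo et al. (2023) characterize the variables that can be dropped without changing the asymptotic efficiency bound. Our benchmark is $v_{\rm opt}$ itself. It is asymptotically attainable with no mediators, so the loss we find is invisible in those asymptotic comparisons.

Rutsch et al. (2025) show that $\mathbf O$ need not be the best adjustment set in finite samples, in graphs without mediators. We bound all estimators, including biased ones and those that use mediators.

Lower bounds for causal discovery usually count either exact conditional independence (CI) tests (Mokhtarian et al., 2021; Franquesa Monés et al., 2026) or samples (Gao et al., 2022). We bound their product, in a sampling model like that of Dasarathy et al. (2016). The closest bound is that of Shamir (2014) for finding one correlated pair under information constraints.

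We borrow several ideas. Lem. 4.1 is the classical minimax argument for least squares (see Mourtada, 2022). The cancelling masks in Thm. 4.1 come from Chaum (1988), and Bell et al. (2020) place such masks on a sparse graph. Lem. A.1 uses a martingale form of the weighted inequality of Córdoba and Fefferman (1976). The change of measure in Thm. 4.3 follows bandit lower bounds (Auer et al., 2002).

## 4 RESULTS

We first consider estimators that read none, some or all of the mediators. We then turn to the cost of discovery.

### 4.1 Estimating in the forbidden projection

**Lemma 4.1.** *For every DAG, the infimum over estimators that use no mediator satisfies*
$$\inf_{\hat\tau}\ \sup_{\text{faithful models}}\ \frac{N\cdot\mathrm{MSE}}{v_{\rm opt}}=\frac{N}{N-|\mathbf O|-2}$$
*if $N>|\mathbf O|+2$. Otherwise it is infinite.*

The proof is in App. A.2.

**Example 4.1.** The *comb* has edges $X\to M_1\to\dots\to M_p=Y$ and $W_j\to M_j$ for all $j$. Its maximum degree is three, and $\mathbf O=\{W_1,\dots,W_p\}$. With the shortcut in its App. E, LOAD finds $\mathbf O$ from three Markov blankets and one ancestry test per node. Yet for $N\le p+2$, no estimator in its projection stays within any finite factor of $v_{\rm opt}/N$.

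### 4.2 Reading part of the graph

The comb is easy to repair. Keeping every $\ell$-th mediator leaves a DAG of in-degree $\ell+1$, on which $O(\ell)$ samples suffice by Thm. 4.2 below. Our main result shows that no such compromise exists in general.

**Definition 4.1.** An estimator *reads* a node if it looks at any of its $N$ values. It may know the DAG, use randomness, and choose the next node from the data read so far. It *skips a fraction $f$* if it always leaves at least $fn$ nodes unread.

Let $\chi$ be the quantile function of the $\chi^2_1$ distribution, and let $\psi(f)=\int_0^f\chi(u)\,du$. Then $\psi(1)=1$. Since $\chi(u)\ge\pi u^2/2$, we also have $\psi(f)\ge f^3/2$.

**Theorem 4.1.** *For every $\theta\in(0,1)$ there are $\Delta$, $c>0$ and arbitrarily large DAGs of maximum degree at most $\Delta$, with at least $(1-\theta)n$ mediators, that have the following property. For all $N\le cn$ and $\epsilon>0$ there is a prior on faithful models such that:*

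1. *$\bar v_{\rm opt}\le\epsilon\,\bar v_{\rm pa}$.*
2. *For every $f$, every estimator that skips a fraction $f$ has $N\cdot\overline{\mathrm{MSE}}\ge(\psi(f)-\theta)\,\bar v_{\rm pa}$.*
3. *Every estimator that reads no mediator has $N\cdot\overline{\mathrm{MSE}}\ge(1-\theta)\,\bar v_{\rm pa}$.*

The proof is in App. A.3. Starting from a comb-like graph, we add one mediator for each edge $\{i,j\}$ of an expander. It adds large noise at $M_i$ and subtracts it at $M_j$. An estimator can then learn only the total contribution of each connected component of unread edges. Expansion forces one of these components to be large.

### 4.3 Reading the whole graph

The *path estimator* regresses each causal node on its parents and substitutes the fitted weights into the definition of $\tau$. It is the recursive least squares estimator for a known DAG.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. If every causal node has at most $d$ parents and $N\ge624d$, then in every model the path estimator is unbiased and*
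$$\mathrm{MSE}\le\Big(1+\frac{Cd}{N}\Big)\frac{v_{\rm opt}}{N}.$$

The proof is in App. A.4. The factor $1+Cd/N$ does not depend on the size or depth of the graph, or on the parameters. It is optimal up to $C$, by Lem. 4.1 applied to a graph consisting of $Y$ and $d$ parents.

**Corollary 4.1.** *Fix $f\in(0,1)$ and $R>1$. Consider the least $N$ at which some estimator has $\mathrm{MSE}\le Rv_{\rm opt}/N$ in all faithful models. There are bounded-degree DAGs on which this $N$ is $\Theta(n)$ for estimators that skip a fraction $f$, and $O(1)$ for unrestricted estimators.*

*Proof.* Apply Thm. 4.1 with $\theta=\min(f^3/4,1-f)$ and $\epsilon<f^3/(4R)$. The upper bounds follow from (1) and Thm. 4.2. ∎

By (1), adjusting for $\mathbf O$ never needs more than $O(n)$ samples, so no larger gap is possible.

### 4.4 Trading tests for samples

The path estimator needs the parents of every mediator. Alternatively, discovery could compress $\mathbf O$ into a few features and leave the mediators out of the estimation. We show that both routes are expensive when samples are few.

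**Definition 4.2 (Hidden comb).** Let $0<\epsilon\le1$ and $q=p+\lfloor\epsilon p\rfloor$. Choose signs $s\in\{\pm1\}^p$ and an injection $\pi:[p]\to[q]$ with $\pi(1)=1$, independently and uniformly. For independent standard normal $X,U_j,e_j$, set
$$M_0=X,\qquad M_j=M_{j-1}+U_j+\sqrt\epsilon\,e_j,\qquad Y=M_q,\qquad W_i=s_iU_{\pi(i)}.$$
The observed nodes are $X$, the $M_j$ and the $W_i$.

This is a model on a polytree of maximum degree three, with weights $\pm1$ and $n=\Theta(p)$. Here $\mathbf O=\{W_1,\dots,W_p\}$ and $v_{\rm pa}=q(1+\epsilon)$, while $v_{\rm opt}=v_{\rm pa}-p\le2\epsilon v_{\rm pa}$.

A *test of width $k$* receives $N$ fresh draws of at most $k$ variables and may compute anything from them. This includes any CI test with at most $k-2$ conditioning variables. A procedure knows everything except $(\pi,s)$ and runs $Q$ tests adaptively. It outputs $r$ square-integrable functions of $\mathbf O$, for example the members of an adjustment set. Let $v_{\rm feat}$ be the asymptotic variance of least squares adjustment for these features.

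**Theorem 4.3.** *In the hidden comb:*

1. *Every procedure satisfies*
$$\mathbb E[v_{\rm pa}-v_{\rm feat}]\le\frac{24k\sqrt{QN}}{\epsilon}+2r+3.$$
2. *For fixed $k\ge3$ and $\epsilon$, finding the DAG with probability $1/2$ requires $QN=\Omega(n^2)$.*
3. *There is an absolute constant $C'$ such that, for $C'\log p\le N\le p$, a procedure with $k=3$ and $QN=O(n^2\log n)$ finds the DAG and a single feature with $v_{\rm feat}=v_{\rm opt}$, with probability at least $1-1/p$. Its tests may share one sample.*

The proof is in App. A.5.

**Computational complexity.** Least squares on $N$ samples can use fewer than $N$ features. So for $N\le p/8$, closing half of the gap between parent and optimal adjustment takes $\Omega(\epsilon^2n^2/(k^2N))$ tests, even though $\mathbf O$ is given. If $N$ and $k$ are polylogarithmic, this is the cost of testing all pairs of variables, up to logarithmic factors.

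The bound covers every algorithm whose guarantee rests only on each test statistic being within its sampling error, since that guarantee also holds with fresh draws. It does not cover algorithms that exploit the dependence between tests on a shared sample.

## 5 CONCLUSIONS

The optimal adjustment set can be found locally, but in the worst case its variance cannot be attained locally with $o(n)$ samples. Reading all variables reduces the sample requirement to the in-degree. Learning enough structure to do so from few samples can take nearly quadratically many tests.

Our results concern linear Gaussian models, and we have not optimized the constants. The models in Thm. 4.1 are faithful but have nearly cancelling paths, while those in Thm. 4.3 have none. It remains open how many mediators must be read when the covariance matrix is well conditioned.

## A PROOFS

Notation introduced in a subsection is local to it.

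### A.1 Results from the Literature

**(R1)** (von Rosen, 1988.) Let $S=G^\top G$ for a standard Gaussian $N\times k$ matrix $G$. If $N>k+1$, then $\mathbb ES^{-1}=I/(N-k-1)$. Otherwise $\mathbb E\operatorname{tr}S^{-1}=\infty$. If $N>k+3$, then
$$\mathbb ES^{-2}=\frac{N-1}{(N-k)(N-k-1)(N-k-3)}\,I.$$

**(R2)** For every $h\ge3$ there are arbitrarily large $h$-regular graphs whose nontrivial eigenvalues have absolute value at most $3\sqrt h$ (Friedman, 2008). In such a graph on $p$ vertices, any $s$ vertices span at most $hs^2/(2p)+3\sqrt h\,s/2$ edges (Alon and Chung, 1988).

**(R3)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) If $\phi$ is $L$-Lipschitz and $W_1,\dots,W_p$ are independent standard Gaussian vectors in $\mathbb R^N$, then
$$\mathbb E\sup_{\|u\|=1}\sum_j\big(\mathbb E\phi(u^\top W_j)-\phi(u^\top W_j)\big)\le2L\sqrt{Np}.$$

**(R4)** (Spirtes et al., 2000.) The unfaithful parameters of a linear Gaussian DAG form a Lebesgue null set.

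**(R5)** (Donsker–Varadhan.) If $A',B'$ are independent with the same marginals as $A,B$, then $\mathbb E\phi(A,B)\le I(A;B)+\log\mathbb Ee^{\phi(A',B')}$ for bounded $\phi$.

### A.2 Proof of Lem. 4.1

The upper bound is (1). For the lower bound, pick one edge into $\mathbf C$ from each node of $\mathbf O\cup\{X\}$ and from each mediator. Give the picked edges out of mediators weight 1, and the other picked edges free weights $\beta$. Set the remaining weights to 0 and all error variances to 1.

Then $Y$ follows a linear regression on $k=|\mathbf O|+1$ independent standard normal variables, with coefficients $\beta$ and noise variance $|\mathbf C|=v_{\rm opt}$. The effect is $\tau=\beta_X$, and the other available nodes are independent noise.

Let $S$ be the Gram matrix of the regressors. Under the prior $\beta\sim\mathcal N(0,\alpha^2|\mathbf C|I)$, the Bayes risk is, by symmetry, $|\mathbf C|\,\mathbb E\operatorname{tr}(S+\alpha^{-2}I)^{-1}/k$. Letting $\alpha\to\infty$ and applying (R1) gives the bound over all models.

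By Fatou's lemma, the MSE of a fixed estimator is lower semicontinuous in the parameters, and $v_{\rm opt}$ is continuous. Faithful models are dense by (R4), so they give the same supremum. ∎

### A.3 Proof of Thm. 4.1

**The graph.** Take an $h$-regular graph $\mathcal G$ on $[p]$ from (R2), with $h\ge8/\theta$ to be fixed below. The DAG has the edges

- $X\to A_1\leftarrow W_0$ and $A_1\to\dots\to A_p$;
- $M_1\to\dots\to M_p=Y$, and $A_j\to M_j\leftarrow W_j$ for each $j\in[p]$;
- $A_i\to R_{ij}$ and $M_i\leftarrow R_{ij}\to M_j$ for each edge $\{i,j\}$ of $\mathcal G$ with $i<j$.

We call the $R_{ij}$ *masks*. There are $n=3p+2+hp/2$ nodes, and the maximum degree is at most $h+4$. Only $p+3\le\theta n$ nodes are not mediators. The optimal set is $\{W_0,\dots,W_p\}$.

**The prior.** The edge $A_j\to M_j$ has weight $a_j\sim\mathcal N(0,\alpha^2)$ and the edge $W_j\to M_j$ has weight $b_j\sim\mathcal N(0,1)$, all independent. The remaining parameters form a deterministic vector $\omega$.

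We first analyze a degenerate value $\omega_0$ and perturb it in Step 5. Under $\omega_0$, the variables $X$ and $W_j$ are standard normal and $A_j=X$ for all $j$. The masks are independent $\mathcal N(0,\kappa^2)$. With $M_0=0$,
$$M_j=M_{j-1}+S_j+\sum_{l>j}R_{jl}-\sum_{i<j}R_{ij},\qquad S_j=a_jX+b_jW_j+\sigma e_j.$$
Here the sums run over edges of $\mathcal G$, the $e_j$ are standard normal, and $\sigma^2=\min(\epsilon,\theta)/4$. The masks cancel in $Y=\sum_jS_j$. Hence
$$\tau=\sum_ja_j,\qquad\bar v_{\rm opt}=p\sigma^2,\qquad\bar v_{\rm pa}=p(1+\sigma^2).$$

From now on a node also denotes its data column in $\mathbb R^N$. We call the columns $X,W_j,A_j$ the *design*. For any $\omega$, the design is independent of $(a,b)$, and $\tau$ is affine in $a$. Given the design, $(a,b)$ and the other columns are jointly Gaussian.

**Step 1: Removing adaptivity.** Since $\psi$ is increasing, it suffices to consider $f\in\{0,1/n,\dots,1\}$. Give the estimator all nodes other than the masks. There are at most $4p$ of them.

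Let $\mathcal K_f$ contain the sets of masks that omit at least $(f-8/h)hp/2$ masks. An estimator that skips a fraction $f$ reads a set of masks $\hat K\in\mathcal K_f$. One that reads no mediator has $\hat K\in\mathcal K_1$.

For a fixed set $K$, let $\nu_K$ be the posterior variance of $\tau$ given $K$ and the non-mask nodes. It is a function of the design alone. Fix the internal randomness of the estimator. The event $\{\hat K=K\}$, and the output on that event, depend only on $K$ and the non-mask nodes. So $\mathbb E[(\hat\tau-\tau)^2;\hat K=K]\ge\mathbb E[\nu_K;\hat K=K]$. Summing over $K$ gives
$$\overline{\mathrm{MSE}}\ge\mathbb E\min_{K\in\mathcal K_f}\nu_K.\tag{2}$$

**Step 2: A large unread component.** Fix $K\in\mathcal K_f$. Let $B$ be a largest component of the subgraph of $\mathcal G$ formed by the omitted masks. Summing (R2) over its components, this subgraph has at most $h|B|/2+3\sqrt h\,p/2$ edges. Therefore
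$$|B|\ge(f-\delta)p,\qquad\delta=11/\sqrt h.\tag{3}$$
Let $W_B$ have columns $W_j$ for $j\in B$. Let $\lambda_f$ be the minimum of $\lambda_{\min}(W_BW_B^\top)$ over all nonempty $B\subseteq[p]$ satisfying (3).

**Step 3: The masks hide everything but a sum.** Take a spanning tree $T$ of the component $B$. Reveal also all masks outside $T$, and $(a_j,b_j)$ for $j\notin B$. In a Gaussian model this can only decrease the posterior variance.

The remaining information about $\tau$ lies in the increments $M_j-M_{j-1}$ for $j\in B$. After subtracting the known masks, they form the matrix $S_B+R_T\partial$. Here $S_B$ has columns $S_j$, the matrix $R_T$ holds the masks of $T$, and $\partial$ is the signed incidence matrix of $T$. The matrix $\partial$ has full row rank, and its kernel is spanned by $\mathbf 1$. So the data are equivalent to the pair
$$S_B\mathbf 1\qquad\text{and}\qquad\kappa^{-1}R_T+\kappa^{-1}S_B\partial^\top(\partial\partial^\top)^{-1}.$$

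As $\kappa\to\infty$, the second entry tends to independent standard Gaussian noise. The limiting covariance is nonsingular, so the posterior variance converges to the one given $S_B\mathbf 1$ alone. That vector equals $(\sum_{j\in B}a_j)X$ plus independent Gaussian noise with covariance $|B|\sigma^2I+W_BW_B^\top$. Hence
$$\liminf_{\kappa\to\infty}\nu_K\ge\Big(\frac1{|B|\alpha^2}+X^\top\big(|B|\sigma^2I+W_BW_B^\top\big)^{-1}X\Big)^{-1}\ge\frac{\lambda_f}{\lambda_f/\alpha^2+\|X\|^2}.\tag{4}$$

**Step 4: Bounding the eigenvalue.** For $t\ge0$ let $\phi(y)=\min(y^2,t)$, which is $2\sqrt t$-Lipschitz. For every unit vector $u$ and every $B$ satisfying (3),
$$\sum_{j\in B}(u^\top W_j)^2\ge\sum_{j=1}^p\phi(u^\top W_j)-t(1-f+\delta)p.$$
Choose $f_0<1$ with $\psi(f_0)\ge1-\theta/4$. Put $t_0=\chi(f_0)$, $f'=\min(f,f_0)$ and $t=\chi(f')\le t_0$. For a standard normal $g$,
$$\mathbb E\phi(g)=\psi(f')+t(1-f')\ge\psi(f)-\theta/4+t(1-f).$$
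By (R3),
$$\mathbb E\lambda_f\ge p\big(\psi(f)-\theta/4-t_0\delta-4\sqrt{t_0N/p}\big).$$
Fix $h$ large and then $c$ small, both depending only on $\theta$. Then $\mathbb E\lambda_f\ge p(\psi(f)-\theta/2)$ for all $N\le cn$.

**Step 5: Choosing the parameters.** Since $X$ is independent of $\lambda_f$, Jensen's inequality gives $N\,\mathbb E[\lambda_f/\|X\|^2]\ge\mathbb E\lambda_f$. Apply Fatou's lemma in $\kappa$ and monotone convergence in $\alpha$ to (4). For large $\alpha$ and then large $\kappa$, and for each of the finitely many $f$,
$$N\,\mathbb E\min_{K\in\mathcal K_f}\nu_K\ge p\big(\psi(f)-5\theta/8\big)>(\psi(f)-\theta)\,\bar v_{\rm pa}.$$
We also have $\bar v_{\rm opt}<\epsilon\bar v_{\rm pa}$.

These strict inequalities persist near $\omega_0$. Indeed, $\bar v_{\rm opt}$ and $\bar v_{\rm pa}$ are continuous in $\omega$. Generate the design from fixed standard normal errors. Each $\nu_K$ is then continuous in $\omega$, because the masks and the $M_j$ have positive error variances. By Fatou's lemma, the right side of (2) is lower semicontinuous.

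By (R4) and Fubini's theorem, there is an $\omega$ arbitrarily close to $\omega_0$ for which all error variances are positive and the model is faithful for almost every $(a,b)$. For this $\omega$, inequality (2) proves the theorem. ∎

### A.4 Proof of Thm. 4.2

The difficulty is that all regressions share one sample. We control their dependence by an induction that holds simultaneously under a family of Gaussian weights.

**Coordinates.** Rescale $X$ so that $\operatorname{Var}(X\mid\mathbf O)=1$. Form a standard normal vector $g\in\mathbb R^m$ as follows. Its first coordinates whiten $\mathbf O$. The next, with index $u_0$, is $X-\mathbb E[X\mid\mathbf O]$. The rest are the standardized errors of the causal nodes in topological order, and we identify these nodes with their indices $u>u_0$.

Each $V\in\mathbf O\cup\{X\}\cup\mathbf C$ equals $a_V^\top g$ for a vector $a_V$. We have $\tau=a_{Y,u_0}$ and $v_{\rm opt}=\sum_{u>u_0}a_{Y,u}^2$. Let $G$ be the $N\times m$ matrix of samples of $g$, with columns $G_u$.

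Let $\hat t_V$ be the estimated effect of $X$ on $V$, equal to 0 on $\mathbf O$ and to 1 at $X$. For a causal node $u$ whose parents have data matrix $P_u$, put
$$w_u=P_u(P_u^\top P_u)^{-1}\hat t_{Pa(u)},\qquad F_u=\|w_u\|^2.$$
The vector $w_u$ depends only on $G_1,\dots,G_{u-1}$. If $u$ has weights $\gamma_u$ and error variance $\sigma_u^2$, least squares gives
$$\hat t_u=\gamma_u^\top\hat t_{Pa(u)}+\sigma_uw_u^\top G_u.$$
This is the structural equation of $u$ with $g_u$ replaced by $w_u^\top G_u$. Set $\xi_u=0$ for $u<u_0$, $\xi_{u_0}=1$, and $\xi_u=w_u^\top G_u$ for $u>u_0$. By induction, $\hat t_V=a_V^\top\xi$.

Once all $\mathbb EF_u$ are shown to be finite, the $\xi_u$ with $u>u_0$ are square-integrable martingale differences. The estimator is then unbiased, and
$$\mathrm{MSE}=\sum_{u>u_0}a_{Y,u}^2\,\mathbb EF_u.\tag{5}$$

For a causal node $v$ with $k\le d$ parents, let the columns of $A$ be an orthonormal basis of the span of $\{a_V:V\in Pa(v)\}$. They are supported on indices below $v$, and
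$$F_v=\zeta^\top S^{-1}\zeta,\qquad\zeta=A^\top\xi,\qquad S=A^\top G^\top GA.$$
Write $\zeta=\zeta^0+\zeta^1$, where $\zeta^0$ is the contribution of $\xi_{u_0}$. It is deterministic, and $\|\zeta^0\|\le1$.

For $\Omega\succ0$, let $\ell_\Omega$ be the density of $\mathcal N(0,\Omega)$ with respect to $\mathcal N(0,I_m)$. Let $L_\Omega$ be the product of $\ell_\Omega$ over the rows of $G$.

**Lemma A.1.** *Let $N\ge16$. Suppose that $\mathbb E[F_uL_\Omega^{1/4}]\le b$ for all $\Omega\succ0$ and all $u_0<u<v$. Let $a$ be a unit vector, $T_0\in\mathbb R$, and $T=T_0+\sum_{u_0<u<v}a_u\xi_u$. Then for all $\Omega\succ0$,*
$$\mathbb E[T^2L_\Omega^{1/4}]\le(4T_0^2+24b)\,a^\top\Omega a.$$

*Proof.* Realize $G_u$ as the increment over $[u-1,u]$ of a Brownian motion $\beta$ in $\mathbb R^N$. Let $dT_t=\eta_t^\top d\beta_t$, where $\eta_t=a_uw_u$ on $(u-1,u]$ for $u_0<u<v$, and $\eta_t=0$ otherwise. Then $T_m=T$.

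The positive martingale $Z_t=\mathbb E[L_\Omega^{1/2}\mid\mathcal F_t]$ satisfies $dZ_t=Z_tz_t^\top d\beta_t$ for some process $z$. By Itô's formula, $T_t^2\sqrt{Z_t}$ has drift
$$\sqrt{Z_t}\Big(\|\eta_t\|^2+T_t\,\eta_t^\top z_t-\tfrac18T_t^2\|z_t\|^2\Big)\le3\sqrt{Z_t}\,\|\eta_t\|^2.$$
Localize, apply Fatou's lemma, and use that $\sqrt{Z_t}$ is a supermartingale. This gives
$$\mathbb E[T^2L_\Omega^{1/4}]\le T_0^2\sqrt{Z_0}+3\sum_{u_0<u<v}a_u^2\,\mathbb E\big[F_u\sqrt{Z_{u-1}}\big].\tag{6}$$

For integer $t$, $Z_t$ is the product over rows of $h_t=\mathbb E[\ell_\Omega^{1/2}\mid g_1,\dots,g_t]$. The function $h_t^2$ is a constant times the exponential of a quadratic form, and $\mathbb Eh_t^2\le1$ by Jensen's inequality. Hence $h_t^2=(\mathbb Eh_t^2)\,\ell_{\Omega_t}$ for some $\Omega_t\succ0$. It follows that
$$\sqrt{Z_t}=\rho_tL_{\Omega_t}^{1/4},\qquad\rho_t=(\mathbb Eh_t^2)^{N/4}.$$

Put $\gamma=a^\top\Omega a$, $s_t=\sum_{u>t}a_u^2$ and $\phi=\exp(-(a^\top g)^2/(4\gamma))$. By Cauchy–Schwarz,
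$$h_t^2\le\mathbb E[\ell_\Omega/\phi\mid g_{\le t}]\ \mathbb E[\phi\mid g_{\le t}].$$
The first factor has mean $\sqrt2$. The second is at most $(1+s_t/(2\gamma))^{-1/2}$. So $\mathbb Eh_t^2\le(4\gamma/s_t)^{1/2}$. As $N\ge16$, we get $\rho_t\le\varphi(s_t)$, where $\varphi(s)=\min(1,4\gamma/s)^2$.

In particular, $\sqrt{Z_0}=\rho_0\le4\gamma$. Since $\varphi$ is nonincreasing,
$$\sum_ua_u^2\rho_{u-1}\le\sum_u(s_{u-1}-s_u)\varphi(s_{u-1})\le\int_0^\infty\varphi(s)\,ds=8\gamma.$$
The hypothesis gives $\mathbb E[F_u\sqrt{Z_{u-1}}]\le b\rho_{u-1}$. Substituting into (6) proves the claim. ∎

For positive definite $k\times k$ matrices $K$ and $\Sigma$, define
$$\Lambda_K(\Sigma)=(\det K)^{N/2}\exp\big(-\tfrac N2\operatorname{tr}((K-I)\Sigma)\big).$$

**Lemma A.2.** *If $N\ge64k$, there is a measure $\mu$ of mass at most 13 on positive definite matrices such that, for all $\Sigma\succ0$,*
$$\Sigma^{-1}\preceq\int K\,\Lambda_K(\Sigma)^{1/4}\,\mu(dK).$$

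*Proof.* Let $z$ be standard normal in $\mathbb R^k$, and let $y=z/\|z\|$. For $x\ge12$, define the random matrix
$$K_x=(1-4/N)I+(x/2)\,yy^\top.$$
Then $2K_x\succeq I$ and $\det K_x\ge15x/32\ge ex/6$. On the event $y^\top\Sigma y\le2/x$, we therefore have
$$\Lambda_{K_x}(\Sigma)^{1/4}\ge(x/6)^{N/8}e^{\operatorname{tr}\Sigma/2}.$$

Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $\Sigma$, and suppose that $\lambda_1\le1/x$. In the eigenbasis, the event holds whenever $z_1^2\ge x\sum_{j\ge2}\lambda_jz_j^2$. The inequality $(\sqrt t+s)^2/2\le t+s^2$ gives $\mathbb P(z_1^2\ge t)\ge2^{-1/2}e^{-t}$. So the event has probability at least
$$2^{-1/2}\prod_{j\ge2}(1+2x\lambda_j)^{-1/2}\ge(2x)^{-k/2}e^{-\operatorname{tr}\Sigma/2}.$$
Since $2x\le(x/6)^5$ and $N\ge64k$, it follows that $\mathbb E\Lambda_{K_x}(\Sigma)^{1/4}\ge(x/6)^5$.

Thus for every $\Sigma\succ0$,
$$\frac1{\lambda_1}\le12+\int_{12}^\infty\mathbf 1\{\lambda_1\le1/x\}\,dx\le12+\int_{12}^\infty(6/x)^5\,\mathbb E\Lambda_{K_x}(\Sigma)^{1/4}\,dx.$$
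Take $\mu=12\delta_I+2\int_{12}^\infty(6/x)^5\operatorname{Law}(K_x)\,dx$, which has mass $12+3/16$. ∎

**The induction.** Let $b=104/N$. We claim that $\mathbb E[F_vL_\Omega^{1/4}]\le b$ for all causal $v$ and all $\Omega\succ0$. Assume this for the causal nodes before $v$. For the first causal node the assumption is empty.

Put $\Gamma=A^\top\Omega A$. The form $\zeta^\top\Gamma^{-1}\zeta$ does not depend on the basis $A$, so we may choose an orthonormal basis in which $\Gamma$ is diagonal. Applying Lem. A.1 to each column gives, for every $\Omega\succ0$,
$$\mathbb E[\zeta^\top\Gamma^{-1}\zeta\,L_\Omega^{1/4}]\le4\|\zeta^0\|^2+24kb.\tag{7}$$

Now let $\Sigma=\Gamma^{-1/2}S\Gamma^{-1/2}/N$. Multiplying $L_\Omega$ by $\Lambda_K(\Sigma)$ changes the law of $\Gamma^{-1/2}A^\top g$ in each row from $\mathcal N(0,I)$ to $\mathcal N(0,K^{-1})$. So $L_\Omega\Lambda_K(\Sigma)=L_{\Omega_K}$ for some $\Omega_K\succ0$, and
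$$\Gamma_K:=A^\top\Omega_KA=\Gamma^{1/2}K^{-1}\Gamma^{1/2}.$$
Lem. A.2 yields the pointwise bound
$$F_vL_\Omega^{1/4}\le\frac1N\int\zeta^\top\Gamma_K^{-1}\zeta\;L_{\Omega_K}^{1/4}\,\mu(dK).$$
By (7) applied to $\Omega_K$, the expectation is at most $13(4+24db)/N$. This is at most $b$ because $N\ge624d$, which completes the induction.

Taking $\Omega=I$ gives $\mathbb EF_v\le b$. The same argument with $T_0=0$ gives
$$\mathbb E[\zeta^{1\top}S^{-1}\zeta^1]\le312\,db/N=O(d/N^2).\tag{8}$$

**The leading constant.** By (R1), $\mathbb E[\zeta^{0\top}S^{-1}\zeta^0]\le1/(N-d-1)$ and $\mathbb E\|(S^{-1}-\mathbb ES^{-1})\zeta^0\|^2=O(d/N^3)$. The martingale property gives $\mathbb E\zeta^1=0$ and $\mathbb E\|\zeta^1\|^2\le db$. By Cauchy–Schwarz,
$$\big|\mathbb E[\zeta^{0\top}S^{-1}\zeta^1]\big|=\big|\mathbb E[\zeta^{0\top}(S^{-1}-\mathbb ES^{-1})\zeta^1]\big|=O(d/N^2).$$
Together with (8), this gives $\mathbb EF_v\le1/N+O(d/N^2)$ with absolute constants. The theorem follows from (5). ∎

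### A.5 Proof of Thm. 4.3

**Part 1.** We allow the procedure $J=QN$ single draws, each of at most $k$ adaptively chosen variables. Let $\mathcal T$ be its transcript, including its internal randomness.

*Variance reduction requires information about the signs.* Let $f_1,f_2,\dots$ be an orthonormal basis of the span of the features, and set $c_l=\mathbb E[f_l(W)W]$. The matrix $\Pi=\sum_lc_lc_l^\top$ has rank at most $r$, and $0\preceq\Pi\preceq I$ by Bessel's inequality. Since $X$ is independent of $(W,Y-X)$ and $\mathbb E[Y-X\mid W]=s^\top W$,
$$v_{\rm pa}-v_{\rm feat}=s^\top\Pi s.$$
For a fixed $\Pi$, uniform signs $s$ and a standard normal vector $g$,
$$\mathbb Ee^{s^\top\Pi s/4}=\mathbb Ee^{g^\top\Pi^{1/2}s/\sqrt2}\le\mathbb Ee^{g^\top\Pi g/4}\le2^{r/2}.$$
So (R5) gives
$$\mathbb E[v_{\rm pa}-v_{\rm feat}]\le4I(s;\mathcal T)+2r.\tag{9}$$
By the independence of $\pi,s_1,\dots,s_p$,
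$$I(s;\mathcal T)\le\log2+\sum_{i\ge2}I(s_i;\mathcal T\mid\pi,s_{-i}).$$

*Truncation.* Fix $i\ge2$ and $\ell>0$. Let $J_i$ be the number of draws that include $W_i$. Let $\mathcal T_i$ be the transcript stopped just before this count would exceed $\ell$. Then
$$I(s_i;\mathcal T\mid\pi,s_{-i})\le I(s_i;\mathcal T_i\mid\pi,s_{-i})+\mathbb P(J_i>\ell).\tag{10}$$

Condition on $\pi$ and $s_{-i}$. Let $P_\pm$ be the law of $\mathcal T_i$ given $s_i=\pm1$. Let $P_0$ be its law when $W_i$ is replaced by independent standard normal noise. The law $P_0$ does not depend on $\pi(i)$.

The information about $s_i$ is the average of the two divergences from $P_\pm$ to their mixture. Bounding each by a $\chi^2$ divergence, it is at most
$$\frac12\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le2\,\mathrm{KL}(P_0\|P_+)+2\,\mathrm{KL}(P_0\|P_-).$$

*One draw.* Suppose that $\pi(i)=j$ and that a draw includes $W_i$ and a set $\mathbf Z$ of other variables. Let $\varrho_j=\operatorname{Var}(\mathbb E[U_j\mid\mathbf Z])$. In the chain rule, this draw contributes
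$$\frac{\varrho_j}{1-\varrho_j}+\frac12\log(1-\varrho_j)$$
to either divergence. The variables $\mathbf Z$ depend on $U_j$ only through $U_j+\sqrt\epsilon\,e_j$, so $\varrho_j\le1/(1+\epsilon)$. The contribution is thus at most $2\varrho_j/\epsilon$.

The $U_j$ are orthonormal and $\mathbf Z$ spans at most $k$ dimensions, so $\sum_j\varrho_j\le k$. Given the other values of $\pi$, the position $\pi(i)$ is uniform on $q-p+1\ge\epsilon p$ values. The chain rule takes expectations under $P_0$, so we may average over $\pi(i)$ inside them. Each divergence is therefore at most $2k\ell/(\epsilon^2p)$ on average.

*Summing up.* Since $\sum_iJ_i\le kJ$, inequality (10) and Markov's inequality give
$$I(s;\mathcal T)\le\log2+\frac{8k\ell}{\epsilon^2}+\frac{kJ}{\ell}.$$
For $\ell=\epsilon\sqrt{J/8}$ this is at most $\log2+6k\sqrt J/\epsilon$. Substituting into (9) proves Part 1.

**Part 2.** Suppose that the procedure outputs $\hat\pi=\pi$ with probability at least $1/2$. For each $i$, take one more draw and let $\hat s_i$ be the sign of $W_i(M_{\hat\pi(i)}-M_{\hat\pi(i)-1})$.

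When $\hat\pi=\pi$, the two factors have correlation $s_i/\sqrt{1+\epsilon}$, so $\hat s_i=s_i$ with probability at least $3/4$. The single feature $\hat s^\top W$ reduces the variance by $(\hat s^\top s)^2/p$. By Jensen's inequality, this has mean at least $p/8$. Part 1 with $J=QN+p$ gives
$$p/8\le24k\sqrt{QN+p}/\epsilon+5,$$
so $QN=\Omega(p^2)$.

**Part 3.** Let $\ell=\lfloor N/(C'\log p)\rfloor$. For an interval $(j,j']$ of length at most $\ell$, the product $W_i(M_{j'}-M_j)$ has mean $s_i$ if $\pi(i)\in(j,j']$, and mean 0 otherwise. It is subexponential with norm $O(\sqrt\ell)$. By Bernstein's inequality, its sample mean has error at least $1/2$ with probability at most $2e^{-\Omega(N/\ell)}$. For large $C'$, all $O(p^3)$ such means have error below $1/2$ with probability at least $1-1/p$.

For each $i$, scan a partition of $[q]$ into intervals of length at most $\ell$. Then find $\pi(i)$ by binary search in the interval that contains it. This recovers $\pi$ and $s$ with
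$$p\big(\lceil q/\ell\rceil+\lceil\log_2\ell\rceil\big)=O(p^2\log p/N)$$
tests of width 3. The feature $s^\top W$ has $v_{\rm feat}=v_{\rm pa}-p=v_{\rm opt}$. ∎
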